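# HOW FAR LINEAR TRANSFER BOUNDS CAN BE IMPROVED IN HIDDEN-PARAMETER MDPS WITH LIPSCHITZ OPTIMAL POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fu et al. (2023) bound the regret of model and policy transfer in hidden-parameter MDPs by a constant times the estimation error $\epsilon$. We ask whether this rate can be beaten when the joint policy is deterministic, Lipschitz, and optimal for every belief over the hidden parameter. If the dynamics may be hidden, it cannot: one three-step example has linear regret at every task. If only rewards are hidden, the dynamics are random Lipschitz maps satisfying the usual discount condition, and the belief is an exact posterior, then the expected regret is always $o(\epsilon)$. For deterministic finite-horizon problems of this kind with $D\ge2$ action coordinates per episode, we determine the size of the improvement. Averaged over scales, it is a factor $(\log 1/\epsilon)^{-1/(D-1)}$, up to powers of $\log\log 1/\epsilon$. An explicit one-step example shows that this exponent is optimal for every such $D$.

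## 1 INTRODUCTION

A hidden-parameter MDP (HiP-MDP) is a family of tasks indexed by an unobserved vector $\theta$ (Doshi-Velez & Konidaris, 2016). An encoder turns data from a new task into a belief $\omega$ over $\theta$. *Model transfer* plans in the model averaged under $\omega$, and *policy transfer* passes $\omega$ to a pretrained joint policy. Fu et al. (2023) bound the regret of both by a multiple of the Wasserstein error $\epsilon$ of the belief. Their policy transfer bound assumes that the joint policy is both optimal and Lipschitz in the belief.

These two assumptions pull against each other. With reward $-|a-\theta|$ the regret is linear, but the optimal action is the median of $\omega$, which is not even continuous. With reward $-(a-\theta)^2$ the optimal action is the mean, which is Lipschitz, but the regret is quadratic. The tightness examples of Fu et al. do not settle whether linear regret is possible under both assumptions. The one for their Claim 4.6 has a single action, and the one for their Claim 5.4 has dynamics and rewards that do not depend on $\theta$. An optimal joint policy has zero regret in both.

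We study deterministic Lipschitz joint policies that are optimal for all beliefs, and make three contributions.

1. When only rewards are hidden (Definition 2.2) and the encoder is Bayesian (Definition 2.3), the expected regret is $o(\epsilon)$. This holds in any finite dimension, with stochastic dynamics and an infinite horizon allowed, and without differentiability or curvature assumptions (Theorem 4.1).
2. If in addition the dynamics are deterministic and an episode has $D\ge2$ action coordinates, the ratios of regret to error at successive scales lie in $\ell^p$ for every $p>D-1$ (Theorem 4.2). We construct an instance where they lie in no $\ell^p$ with $p<D-1$ (Theorem 5.1).
3. When the dynamics are hidden too, a single instance gives both transfer methods linear regret at every task and every scale (Theorem 5.2).

## 2 BACKGROUND AND RELATED WORK

The spaces $S$, $A\subset\mathbb R^d$ and $\Theta$ are compact subsets of Euclidean spaces. A belief is an element of $\mathcal P(\Theta)$, the set of probability measures on $\Theta$. We write $W$ for the 1-Wasserstein distance, $\|\cdot\|_1$ for the total variation norm, and $\langle f,\mu\rangle=\int f\,d\mu$. Episodes start at a fixed $s_0$ and have horizon $H\le\infty$ and discount $\gamma\in(0,1)$. When $H<\infty$, the state contains the time step.

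Rewards and transitions are Lipschitz in state, action and parameter. The *generalized task* $M_\omega$ is the MDP whose reward and transition kernel are averaged under $\omega$, as in Algorithm 2 and Equation 9 of Fu et al.

**Definition 2.1.** A *regular* joint policy is a Lipschitz map $\pi:S\times(\mathcal P(\Theta),W)\to A$ such that $\pi(\cdot,\omega)$ is optimal in $M_\omega$ for every $\omega\in\mathcal P(\Theta)$.

This is the hypothesis of Lemma 5.3 of Fu et al., read over all beliefs and specialized to deterministic policies. Let $G_\omega(\theta)$ be the expected return of $\pi(\cdot,\omega)$ in task $\theta$, and put
$$\mathrm{Reg}(\theta,\omega)=G_{\delta_\theta}(\theta)-G_\omega(\theta).$$
As in their analysis, the belief stays fixed during the episode.

**Definition 2.2.** A HiP-MDP has *hidden rewards only* if $s_{t+1}=f(s_t,a_t,\zeta_t)$, where neither $f$ nor the law of the i.i.d. noise $\zeta_t$ depends on $\theta$. For each $\zeta$, the map $f$ is $K_T^S$-Lipschitz in $s$ and $K_T^A$-Lipschitz in $a$. If $H=\infty$, we also require $\gamma(K_T^S+K_T^AK_\pi^S)<1$, where $K_\pi^S$ is the policy's Lipschitz constant in the state.

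**Definition 2.3.** Let $\theta$ be drawn from any prior, and let $O_1,O_2,\dots$ be observations in Polish spaces, made before the episode. A *Bayesian encoder with errors $(\epsilon_k)$* outputs the posterior $\hat\omega_k$ given $O_1,\dots,O_k$, where $W(\delta_\theta,\hat\omega_k)\le\epsilon_k$ almost surely and $0<\epsilon_{k+1}\le\epsilon_k/2$.

For example, an encoder on $[0,1]$ that learns the first $k$ binary digits of $\theta$ has errors $2^{-k}$. Let $\theta_k$ be a sample from $\hat\omega_k$, drawn with fresh randomness for each $k$. The regrets of using the posterior and of using a sample are
$$\rho_k=\mathbb E\,\mathrm{Reg}(\theta,\hat\omega_k),\qquad \bar\rho_k=\mathbb E\,\mathrm{Reg}(\theta,\delta_{\theta_k}).$$

Linear bounds for Lipschitz MDPs appear in Rachelson & Lagoudakis (2010) and Asadi et al. (2018). Zhou et al. (2024) give general linear bounds for Wasserstein model error. Quadratic bounds are known for linear-quadratic control (Mania et al., 2019) and for smooth systems with smooth controllers (Wagenmaker et al., 2023). They use second-order structure that we do not assume.

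With hidden rewards only, $G$ is a proper scoring rule (Savage, 1971; Gneiting & Raftery, 2007). Bao & Takatsu (2025) show that regret cannot exceed quadratic order for a broad class of such rules on a finite outcome space. Frongillo & Kash (2015) study how many dimensions a report needs. We know of no earlier result relating report dimension and Wasserstein stability to the order of regret.

Our proofs borrow several ideas. Symmetry of the Hessian of an expected score is a standard tool in elicitation (Fissler & Ziegel, 2016). We use Ramsey's theorem as it is used in privacy lower bounds for thresholds (Alon et al., 2019; Cohen et al., 2024). The Hilbert-matrix obstruction to factoring triangular matrices goes back to Kwapień & Pełczyński (1970). Our Borsuk–Ulam step is an approximate form of a classical nonembeddability argument (see Matoušek, 2003).

## 3 LIPSCHITZ RETURN FUNCTIONS FOR HIDDEN REWARDS

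In this section and the next, only rewards are hidden and $\pi$ is regular. Run the policy with two beliefs and the same noise. By induction, the pairs $(s_t,a_t)$ differ by at most $b_tW(\omega,\omega')$, where we may take
$$b_t=C(t+1)\max(1,K_T^S+K_T^AK_\pi^S)^t.$$
Fix any valid positive $b_t$ with $B=\sum_{t<H}\gamma^tb_t<\infty$. Set $K=K_RB$, where $K_R>0$ is a Lipschitz constant of the reward in $(s,a)$.

**Lemma 3.1.** *There is a map $\Phi$ from beliefs to a Hilbert space such that, for all $\omega,\omega'$,*
$$\|G_\omega-G_{\omega'}\|_\infty\le K\|\Phi(\omega)-\Phi(\omega')\|\le KW(\omega,\omega'). \tag{1}$$
*Moreover,*
$$\langle G_\omega,\omega\rangle\ge\langle G_{\omega'},\omega\rangle. \tag{2}$$

Inequality (1) recovers the linear bound $\rho_k\le K\epsilon_k$, and (2) gives $\rho_k\le\bar\rho_k$. Any exact planner for $M_{\hat\omega_k}$ also has expected regret $\rho_k$, so our bounds cover model transfer on these instances. Together, (1) and (2) force a second kind of continuity.

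**Lemma 3.2.** *For all beliefs $\omega,\omega'$ and all $x,x'\in\Theta$,*
$$|\langle G_\omega-G_{\omega'},\delta_x-\delta_{x'}\rangle|\le K\,|x-x'|\,\|\omega-\omega'\|_1 .$$

Thus a small amount of mass, wherever it is placed, can only slightly change the slope of the return between two nearby tasks. The median violates exactly this property. All proofs are in Appendix A.

## 4 PERFORMANCE BOUNDS FOR HIDDEN REWARDS

We first show that the linear bound is nearly attained at only boundedly many scales.

**Theorem 4.1.** *For every $\lambda>0$ there is a finite $n(\lambda)$, depending only on $\lambda$, with the following property. For every HiP-MDP with hidden rewards only, every regular policy and every Bayesian encoder, at most $n(\lambda)$ indices satisfy $\bar\rho_k\ge\lambda K\epsilon_k$. In particular, $\rho_k\le\bar\rho_k=o(\epsilon_k)$.*

*Proof (sketch).* Among many scales with linear regret, Ramsey's theorem finds $N$ at which the slope of the return depends only on the total mass placed at coarser scales. The averaged Jacobian of these slopes is then triangular, with entries of one sign and of size at least $\lambda/4$. By Lemma 3.1 it is also an average of matrices of inner products of bounded vectors. Hilbert's inequality gives $\lambda\log N=O(1)$. □

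Each assumption on the policy matters. Under reward $-|a-\theta|$, the mean is Lipschitz and optimal at point masses, yet has linear regret, so optimality is needed at other beliefs too. Euclidean actions also matter. The continuous ranked probability score (Gneiting & Raftery, 2007) has linear regret and a Lipschitz optimal action, namely the distribution function of $\omega$ viewed in $L^1$.

For deterministic dynamics we obtain a rate.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose that the dynamics are deterministic, $H<\infty$, and $D=Hd\ge2$. Then for all $p>D-1$ and $n\ge1$,*
$$\sum_{k\ge1}\Big(\frac{\bar\rho_k}{K\epsilon_k}\Big)^p\le C_{D,p},\qquad \frac1n\sum_{k\le n}\frac{\bar\rho_k}{K\epsilon_k}\le C_D\,\frac{\log^3(2n)}{n^{1/(D-1)}} .$$

*Proof (sketch).* Arrange posterior samples in a binary tree. If many levels have regret ratio at least $\lambda$, we can fix one direction of belief change to which the plan must respond, while keeping a fraction of order $\lambda/D$ of those levels. After $D-1$ rounds, the surviving levels supply a tripod of beliefs with separated plans. The plans would then approximately embed a $(D-1)$-cube times a tripod in $\mathbb R^D$, which the Borsuk–Ulam theorem forbids. □

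For $\epsilon_k=2^{-k}$, the second bound says that down to accuracy $\epsilon$ the linear bound is loose, on average, by a factor $(\log1/\epsilon)^{1/(D-1)-o(1)}$.

## 5 LOWER BOUNDS FOR MODEL AND POLICY TRANSFER

The exponent in Theorem 4.2 cannot be improved.

**Theorem 5.1.** *For every $D\ge2$ there is a one-step Lipschitz HiP-MDP with $A=[-1,1]^D$ and a Cantor set $\Theta\subset[-1,1]$ whose unique optimal joint policy is regular, with $K\le102\sqrt D$. Put $m=D-1$ and $\phi(x)=\big(m\,x^{1/m}\log_2^2(2x)\big)^{-1}$.*

*(i) All distinct tasks satisfy*
$$\mathrm{Reg}(\theta,\delta_{\theta'})\ge\tfrac1{240}\,|\theta-\theta'|\;\phi\big(\log_2\tfrac{3}{|\theta-\theta'|}\big).$$

*(ii) For some Bayesian encoder, $\rho_k/\epsilon_k\ge\phi(k)/1200$ for all $k$. Hence $\sum_k(\rho_k/\epsilon_k)^p=\infty$ for $0<p<D-1$.*

*(iii) For some Bayesian encoder with $\epsilon_k=2^{-k}$, and all large $n$,*
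$$\frac1n\sum_{k\le n}\frac{\rho_k}{\epsilon_k}\ge \frac{c_D}{n^{1/(D-1)}\log^3n}.$$

*Proof (sketch).* The agent opens gates along a branch of the Cantor tree, and each gate pays when its cell has enough posterior mass. The optimal gates solve an isotonic regression, so they are Lipschitz in the belief. Their thresholds follow an $m$-digit counter. This fits about $L^m$ levels, with gates of size about $1/L$, into $m$ coordinates. One more coordinate identifies the branch. □

There is only one step, so (ii) and (iii) bound every decision rule that sees the same observations. Taking $m=\lceil\log_2 2n\rceil$ in (ii) also shows that $n(\lambda)\ge\exp(c\lambda^{-2/7})$ for small $\lambda$ in Theorem 4.1.

Hidden dynamics remove the improvement altogether.

**Theorem 5.2.** *There is a three-step Lipschitz HiP-MDP with $\Theta=A=[0,1]$, deterministic in each task, that has a regular policy with the following property. For every $\theta$ and every belief $\omega$ supported within distance $\epsilon>0$ of $\theta$,*
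$$\mathrm{Reg}(\theta,\omega)\ge\gamma^2\,W(\delta_\theta,\omega)^3/\epsilon^2 .$$
*Exact model transfer has the same regret. In particular, $\mathrm{Reg}(\theta,\delta_{\theta'})\ge\gamma^2|\theta-\theta'|$ for all pairs, and the binary-digit encoder with uniform prior has $\rho_k\ge\gamma^2\epsilon_k/64$.*

The example lets the state record the size of the estimation error, and then poses a decision at that scale. It concerns the fixed-belief algorithms of Fu et al. An agent that re-estimated $\theta$ during the episode would avoid the loss.

**Summary.** For regular policies, the linear rate is optimal over all HiP-MDPs. With hidden rewards only and a Bayesian encoder, it is never attained asymptotically. In the deterministic finite-horizon case, the critical exponent is exactly $D-1$.

## 6 CONCLUSION

A joint policy that is both optimal and Lipschitz on all beliefs constrains the task family more than the linear bounds reveal, and we have measured by how much. Several questions remain open. Our bound on $n(\lambda)$ is of Ramsey type, so the sharp rate for stochastic or infinite-horizon problems is unknown. We do not treat randomized policies or the endpoint $p=D-1$. The prior in Theorem 5.1 is singular, and priors with a density might allow a better exponent.

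## A PROOFS

We use four classical theorems.

- **Ramsey.** For given $q,c,n$, every $c$-coloring of the $q$-subsets of a large enough finite set is constant on the $q$-subsets of some $n$-element set.
- **Hilbert's inequality.** For vectors in a Hilbert space, $\big|\sum_{i\ne l}\langle u_i,v_l\rangle/(l-i)\big|\le\pi\,(\sum\|u_i\|^2)^{1/2}(\sum\|v_l\|^2)^{1/2}$.
- **Rademacher.** A Lipschitz map from an open subset of $\mathbb R^n$ to a Hilbert space is differentiable almost everywhere.
- **Borsuk–Ulam.** Every continuous map from the $D$-sphere to $\mathbb R^D$ identifies two antipodal points.

From Lemma 3.2 through Theorem 4.2, we rescale rewards so that $K=1$.

### A.1 Proof of Lemma 3.1

Let $X_t(\omega)=(s_t,a_t)$, viewed in $L^2$ of the noise, and fix a belief $\omega_0$. Put
$$\Phi(\omega)=\Big(\sqrt{\gamma^t/(Bb_t)}\,\big(X_t(\omega)-X_t(\omega_0)\big)\Big)_{t<H}.$$
Then $\|\Phi(\omega)-\Phi(\omega')\|^2\le\sum_t\gamma^tb_tW(\omega,\omega')^2/B=W(\omega,\omega')^2$. By Cauchy–Schwarz,
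$$|G_\omega(\theta)-G_{\omega'}(\theta)|\le K_R\sum_t\gamma^t\|X_t(\omega)-X_t(\omega')\|_{L^2}\le K_RB\,\|\Phi(\omega)-\Phi(\omega')\|.$$
The dynamics do not depend on $\theta$, so the return of $\pi(\cdot,\omega')$ in $M_\omega$ is $\langle G_{\omega'},\omega\rangle$. Optimality gives (2). □

### A.2 Proof of Lemma 3.2

Let $F(\omega)=\langle G_\omega,\omega\rangle$ and $\mu=\omega'-\omega$. By (2),
$$\langle G_\omega,\mu\rangle\le F(\omega')-F(\omega)\le\langle G_{\omega'},\mu\rangle.$$
With (1), this shows that $F$ is $C^1$, with gradient $G$, on every finite-dimensional simplex of beliefs.

Suppose first that both beliefs have an atom at $x'$, and let $\nu=\delta_x-\delta_{x'}$. For small $u>0$,
$$F(\omega'+u\nu)-F(\omega')-F(\omega+u\nu)+F(\omega)=\int_0^1\langle G_{\omega+s\mu+u\nu}-G_{\omega+s\mu},\mu\rangle\,ds .$$
By (1), the right side has absolute value at most $u|x-x'|\,\|\mu\|_1$. Divide by $u$ and let $u\to0$. In general, mix a weight $\tau$ of $\delta_{x'}$ into both beliefs and let $\tau\to0$. □

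### A.3 Proof of Theorem 4.1

Assume $\lambda\le1$, and call $k$ *bad* if $\bar\rho_k\ge\lambda\epsilon_k$. Set $\beta=\lambda/8$ and fix $N$ with $\ln N>1+8\pi/\lambda$. The integer $M$ will be large in terms of $\lambda$ alone.

The pairs $(\theta,\hat\omega_k)$ and $(\theta_k,\hat\omega_k)$ have the same law, so $|\theta-\theta_k|\le2\epsilon_k$. Define the random function
$$y_k(\omega)=\langle G_\omega,\delta_\theta-\delta_{\theta_k}\rangle/(2\epsilon_k).$$
Lemmas 3.1 and 3.2 give
$$|y_k(\omega)-y_k(\omega')|\le\min\{\|\omega-\omega'\|_1,\;W(\omega,\omega')/\epsilon_k\}. \tag{3}$$
Given $O_1,\dots,O_k$ and the earlier samples, $\theta$ and $\theta_k$ are i.i.d. Hence $\mathbb E\,y_k(\delta_\theta)=\bar\rho_k/(2\epsilon_k)\in[0,1]$. For the same reason, $\mathbb E\,y_k(\omega)=0$ whenever $\omega$ is a function of $(\theta_j)_{j<k}$.

**Step 1: homogeneous scales.** For $0\le q\le M$ and $j_1<\dots<j_q<k$, consider
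$$\mathbb E\,y_k\Big(\frac1M\sum_{i\le q}\delta_{\theta_{j_i}}+\big(1-\frac qM\big)\delta_\theta\Big)\in[-2,3].$$
Suppose that the number of bad indices exceeds a threshold depending only on $N$ and $M$. Thinning and $M+1$ applications of Ramsey's theorem then give $(N+1)M+N$ bad indices with two properties:

- The error falls by a factor of at least $M$ from each index to the next.
- For each $q$, the displayed expectation varies by at most $1/M$ over increasing tuples of these indices.

List them in increasing order as $B_0,B_1,k_1,B_2,k_2,\dots,B_N,k_N$, where each block $B_i$ contains $M$ indices.

For $x\in[0,1]$, let $\mu_i(x)$ be the measure of mass $x$ that fills the atoms $\theta_j$, $j\in B_i$, in order, with at most $1/M$ each. Put
$$h(x)=\mathbb E\,y_{k_1}\big(\mu_0(x)+(1-x)\delta_\theta\big).$$
This function is 2-Lipschitz, with $h(0)\ge\lambda/2$ and $h(1)=0$.

For $\xi$ in the box $Q=[0,1-\beta]\times[0,\beta/N]^N$, put
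$$\omega(\xi)=\sum_{i=0}^N\mu_i(\xi_i)+\Big(1-\sum_{i=0}^N\xi_i\Big)\delta_\theta.$$
We claim that
$$|\mathbb E\,y_{k_l}(\omega(\xi))-h(\xi_0+\dots+\xi_l)|\le(4N+7)/M. \tag{4}$$
By (3), moving the atoms of the blocks after $k_l$ to $\theta$ costs at most $2/M$. Rounding each $\xi_i$ down to a multiple of $1/M$ costs at most $2(N+1)/M$ in each of the two terms. Homogeneity costs $1/M$. This proves (4).

**Step 2: a triangular Jacobian.** For $1\le i,l\le N$, let $J_{li}$ be the average over $Q$ of $\partial y_{k_l}(\omega(\xi))/\partial\xi_i$. It equals $N/\beta$ times the difference of the averages of $y_{k_l}$ over two opposite faces. By (4), up to an error $O(N^2/(\beta M))$, the expectation $\mathbb EJ_{li}$ is $0$ for $i>l$ and is the average of $h'(\xi_0+\dots+\xi_l)$ for $i\le l$.

Averaging over $\xi_0$ first, with $x=\xi_1+\dots+\xi_l\in[0,\beta]$, gives
$$\frac{h(1-\beta+x)-h(x)}{1-\beta}\le\frac{2\beta-\lambda/2}{1-\beta}\le-\frac\lambda4 .$$
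Since $\sum_{i<l}1/(l-i)\ge N(\ln N-1)$, taking $M$ large gives
$$\sum_{i\ne l}\frac{\mathbb EJ_{li}}{l-i}<-2\pi N. \tag{5}$$

**Step 3: the contradiction.** Fix a realization, and let $X$ be the finite set consisting of $\theta$ and the samples used. At almost every $\omega\in\mathcal P(X)$, both $\Phi$ and $G|_X$ are differentiable. Write $\Phi'$ and $G'$ for their derivatives there.

By (1), $|G'[\nu](x)|\le\|\Phi'[\nu]\|$. So $G'[\nu](x)=\langle g_x,\Phi'[\nu]\rangle$ for some vector $g_x$ with $\|g_x\|\le1$. Also, $G'$ is the second derivative of $F$, so $\langle G'[\mu],\nu\rangle=\langle G'[\nu],\mu\rangle$. The derivative of $y_k$ in the direction $\delta_x-\delta_\theta$ is therefore
$$\langle g_x-g_\theta,\psi_k\rangle,\qquad\psi_k=\Phi'[\delta_\theta-\delta_{\theta_k}]/(2\epsilon_k),\qquad\|\psi_k\|\le1.$$

For almost every $\xi$, each $\partial\omega/\partial\xi_i$ has the form $\delta_x-\delta_\theta$. Wherever $\omega(\xi)$ is a point of differentiability, Hilbert's inequality thus gives
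$$\Big|\sum_{i\ne l}\frac{\partial_iy_{k_l}}{l-i}\Big|\le2\pi N.$$
To ensure differentiability, replace $\omega(\xi)$ by $(1-\tau)\omega(\xi)+\tau\upsilon$. By Fubini's theorem, for almost every $\upsilon\in\mathcal P(X)$ this is a point of differentiability for almost every $\xi$. Average the inequality over $Q$ and let $\tau\to0$. The face averages converge by (3). We get $|\sum_{i\ne l}J_{li}/(l-i)|\le2\pi N$ for every realization, contradicting (5). □

### A.4 Proof of Theorem 4.2

The dynamics are deterministic, so $G_\omega$ depends on $\omega$ only through the plan $\Pi(\omega)=(a_0,\dots,a_{H-1})\in\mathbb R^D$. The map $\Pi$ is continuous. For $\lambda\in(0,1]$, set
$$m=D-1,\qquad\alpha=1/\lceil12D/\lambda\rceil,\qquad\eta=(\alpha/16)^D,\qquad\Lambda=\log_2(7/\alpha).$$

**Lemma A.1.** *Label the leaves of a finite full binary tree by points of $\Theta$. Let $\theta_v$ be the label of the leftmost leaf below $v$. Suppose that each internal node $v$, with children $v0$ and $v1$, has a number $r_v>0$ such that the labels below $v$ have diameter at most $r_v$ and those below either child have diameter at most $\eta r_v$. Then a uniformly random descent from the root meets, in expectation, at most $\alpha^{-m}(3+\Lambda)$ nodes with*
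$$\mathrm{Reg}(\theta_{v0},\delta_{\theta_{v1}})+\mathrm{Reg}(\theta_{v1},\delta_{\theta_{v0}})\ge\lambda r_v.$$

*Proof.* Put $y_v(\omega)=\langle G_\omega,\delta_{\theta_{v0}}-\delta_{\theta_{v1}}\rangle/r_v$. As before,
$$|y_v(\omega)-y_v(\omega')|\le\min\{\|\omega-\omega'\|_1,\;2W(\omega,\omega')/r_v\}. \tag{6}$$
For a measure $\nu$ of mass $1-t$, let
$$\Delta_v(\nu,t)=y_v(\nu+t\delta_{\theta_{v0}})-y_v(\nu+t\delta_{\theta_{v1}}).$$
The nodes to be counted are those with $\Delta_v(0,1)\ge\lambda$. For $0\le i\le m$, set $\lambda_i=\lambda-6i\alpha\ge12\alpha$ and $\ell_i=(\alpha/16)^{D-i}$.

Stage $i$ consists of a node $u_i$ and a measure $\nu_i$ of mass $1-t_i$. An internal node $v$ at or below $u_i$ is *marked* at stage $i$ if $\Delta_v(\nu_i,t_i)\ge\lambda_i$. Let $c_i$ be the expected number of marked nodes on a random descent from $u_i$. Stage 0 is the root, with $\nu_0=0$ and $t_0=1$. Suppose the lemma fails. We construct stages satisfying
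$$c_i+3>\alpha^{-(m-i)}(3+\Lambda). \tag{7}$$

**Step 1: from stage $i-1$ to stage $i$.** Let $z_i=\theta_{u_{i-1}}$ and $\nu(s)=\nu_{i-1}+(t_{i-1}-s)\delta_{z_i}$. For a marked node $v$, the function $g_v(s)=\Delta_v(\nu(s),s)$ is 4-Lipschitz on $[0,t_{i-1}]$, with $g_v(0)=0$ and $g_v(t_{i-1})\ge\lambda_{i-1}$.

Decrease $s$ from $t_{i-1}$ in steps of $2\ell_i$ until $g_v$ first falls below $\lambda_{i-1}-\alpha$. Every step starts at some $s\ge2\alpha$, and there are at most $1/(2\ell_i)$ steps. So one of them lowers $g_v$ by at least $2\alpha\ell_i$. Its midpoint $s_v$ satisfies
$$\alpha\le s_v\le t_{i-1}-\ell_i,\qquad g_v(s_v+\ell_i)\ge\lambda_{i-1}-\alpha.$$
For at least one child $v^*$ of $v$,
$$\big|y_v\big(\nu(s)+s\delta_{\theta_{v^*}}\big)\big|_{s=s_v+\ell_i}-y_v\big(\nu(s)+s\delta_{\theta_{v^*}}\big)\big|_{s=s_v-\ell_i}\big|\ge\alpha\ell_i. \tag{8}$$
Fix such a child.

Color $v$ by $\lfloor s_v/\alpha\rfloor$. Some color has expected count at least $\alpha c_{i-1}$, which exceeds 2 by (7). Stop the descent the first time it passes from a node $v$ of that color to $v^*$. At most two nodes of that color are met before stopping, in expectation. Hence there is a node $v_i$ of that color such that a descent from $v_i^*$ meets at least $\alpha c_{i-1}-2$ such nodes in expectation.

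Set $u_i=v_i^*$, $t_i=s_{v_i}$ and $\nu_i=\nu(t_i)$. Every node $v$ of the chosen color satisfies
$$g_v(t_i)\ge\lambda_{i-1}-\alpha-4(\alpha+\ell_i)\ge\lambda_i,$$
so those at or below $u_i$ remain marked. Thus $c_i+3\ge\alpha(c_{i-1}+3)$, and (7) persists.

**Step 2: a cube.** For $\xi\in Q=\prod_{i=1}^m[-\ell_i,\ell_i]$ and a belief $\mu$ on the labels below $u_m$, define
$$\omega(\xi,\mu)=\nu_m-\sum_i\xi_i\delta_{z_i}+\Big(t_m+\sum_i\xi_i\Big)\mu .$$
This is a belief, because $t_{i-1}-t_i\ge\ell_i$ and $\sum_i\ell_i\le\alpha/8\le t_m$.

Suppose $\xi_i=\pm\ell_i$. Move $\mu$ and the masses added at stages after $i$ to $\theta_{u_i}$, and then set $\xi_j=0$ for $j<i$. By (6), this changes $y_{v_i}$ by at most $2\eta+2\sum_{j<i}\ell_j\le3\alpha\ell_i/8$. The result is the corresponding belief in (8). Therefore
$$G_{\omega(\xi,\mu)}\ne G_{\omega(-\xi,\mu')}\quad\text{for all }\xi\in\partial Q\text{ and all }\mu,\mu'. \tag{9}$$

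**Step 3: a tripod.** There is a set $X$ of at least $2^{c_m}$ leaves below $u_m$, any two of which split at a node marked at stage $m$. Build it from the bottom up, taking the union of the children's sets at a marked node and the larger set otherwise. The inequality $a+b\ge2\sqrt{ab}$ gives the size bound. By (7), $|X|>7/\alpha$. We identify these leaves with their labels.

Define the seminorm $\|f\|_*=\max_v|f(\theta_{v0})-f(\theta_{v1})|/r_v$. By (6), $\|G_\omega-G_{\omega'}\|_*\le\|\omega-\omega'\|_1$. The functions $f_x=G_{\omega(0,\delta_x)}$, $x\in X$, are pairwise at least $\lambda_m-4\eta\ge11\alpha$ apart.

Let $z=\theta_{u_m}$. The *leg* of $x$ consists of the beliefs $(1-s)\delta_z+s\delta_x$, $s\in[0,1]$. For $x'\ne x$, write $x\to x'$ if $\|G_{\omega(0,\mu)}-f_{x'}\|_*\le\alpha$ for some $\mu$ on the leg of $x$. Along a leg, $G$ is 2-Lipschitz in $s$. So distinct targets, including $x$ itself, are approached at values of $s$ more than $\alpha$ apart, and each $x$ has at most $1/\alpha$ outgoing arrows.

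A random triple contains at most $6/(\alpha(|X|-1))<1$ arrows in expectation. Choose $x_1,x_2,x_3$ with no arrows among them. Replacing $0$ by $\xi$ changes $G$ by at most $\alpha/4$ in this seminorm. Hence, for all $\xi,\xi'\in Q$,
$$G_{\omega(\xi,\delta_{x_a})}\ne G_{\omega(\xi',\mu)}\quad\text{if }\mu\text{ is on the leg of }x_b\text{ and }b\ne a. \tag{10}$$

**Step 4: Borsuk–Ulam.** Divide the unit circle into six equal arcs. Define a loop $e$ that, on successive arcs, stays at $\delta_{x_1}$, travels along the legs to $\delta_{x_2}$, stays there, travels to $\delta_{x_3}$, stays there, and travels back to $\delta_{x_1}$. At any two antipodal points, one value of $e$ is an endpoint and the other lies on a different leg. Extend $e$ to the unit disc $\mathbb D$ by $e(r\varphi)=re(\varphi)+(1-r)\delta_z$.

The boundary of $Q\times\mathbb D\subset\mathbb R^{D+1}$ is a centrally symmetric $D$-sphere. The continuous map $(\xi,\varphi)\mapsto\Pi(\omega(\xi,e(\varphi)))$ therefore identifies two antipodal boundary points, and these have the same $G$. This contradicts (9) if $\xi\in\partial Q$, and (10) if $|\varphi|=1$. □

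We now prove the theorem. Let
$$Z_k=\frac{\mathrm{Reg}(\theta,\delta_{\theta_k})+\mathrm{Reg}(\theta_k,\delta_\theta)}{2\epsilon_k}\in[0,2],\qquad\text{so that }\mathbb EZ_k=\bar\rho_k/\epsilon_k.$$
Take indices $k_1<\dots<k_n$ spaced at least $\lceil\log_2(1/\eta)\rceil$ apart, and build a random tree of depth $n$. The root carries a sample of the observations up to $k_1$. A node $v$ at depth $j-1$ carries observations up to $k_j$, and its two children carry conditionally independent continuations. At the last level, the continuations are samples of $\theta$.

Every branch has the original joint law. So the hypotheses of Lemma A.1 hold almost surely with $r_v=2\epsilon_{k_j}$, and $\Delta_v(0,1)$ has the law of $Z_{k_j}$. Take expectations in the lemma, and sum over the residue classes of $k$ modulo $\lceil\log_2(1/\eta)\rceil$:
$$\sum_k\mathbb P(Z_k\ge\lambda)\le C_D\,\lambda^{-(D-1)}\log^2(2/\lambda),\qquad0<\lambda\le1. \tag{11}$$
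The bound at $\lambda=1$ also covers $1<\lambda\le2$.

Integrating (11) against $p\lambda^{p-1}d\lambda$ and applying Jensen's inequality proves the first claim. For the second, use $\mathbb EZ_k\le\lambda_0+\int_{\lambda_0}^2\mathbb P(Z_k\ge\lambda)\,d\lambda$ with $\lambda_0=n^{-1/(D-1)}$. □

### A.5 Proof of Theorem 5.1

**Step 1: thresholds.** Divide the levels $k=1,2,\dots$ into consecutive epochs $q=1,2,\dots$. In epoch $q$, put $L=2^q$ and number the levels $c=1,\dots,L^m-1$. Write $c$ in base $L$. Its *tier* $i\in\{0,\dots,m-1\}$ is the position of its lowest nonzero digit, and $g$ is that digit. The corresponding level $k$ has width and threshold
$$\lambda_k=\frac1{40mq^2L},\qquad t_k=0.7+\sum_{j<q}\frac1{20j^2}+2\lambda_k(iL+g).$$
The widths are nonincreasing and at most $1/80$, and $0.7\le t_k\le0.8-2\lambda_k$. Since $k\ge2^{(q-1)m}$, we have $\lambda_k\ge\phi(k)/80$. Moreover:

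(∗) *If $k<l$ have the same tier, then some $j\in(k,l]$ has $t_j\ge t_k+2\lambda_k$.*

If the epochs differ, take $j=l$. Otherwise take the level numbered $c+L^i$. It is no later than $l$, and it has either the same tier and a larger digit, or a higher tier.

**Step 2: tasks and gates.** Set $r_1=1/2$ and $r_{k+1}=\lambda_kr_k/2$, so that $\sum_{j>k}r_j\le\lambda_kr_k$. Let
$$\Theta=\Big\{\sum_k\sigma_kr_k:\sigma_k=\pm1\Big\}.$$
Tasks that first differ at level $k$ are at distance between $r_k$ and $3r_k$. For a nonempty sign string $u$, let $[u]$ be the set of tasks with that prefix, and write $r_u,t_u,\lambda_u$ for the values at level $|u|$.

Let $\mathcal W$ be the set of arrays $(w_u)$ with $0\le w_u\le\lambda_u$ and $w_{u'}\le w_u$ whenever $u'$ is a child of $u$. It is convex, and it is compact in the norm $\|w\|=\sum_ur_u|w_u|$. Define
$$R_0(w,\theta)=\sum_ur_u\Big[w_u\big(\mathbf 1\{\theta\in[u]\}-t_u\big)-w_u^2/2\Big].$$
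This function is 1-Lipschitz in $w$ and 3-Lipschitz in $\theta$. Its $\omega$-average has a unique maximizer $w(\omega)$. That maximizer is the projection of $z_u=\omega([u])-t_u$ onto $\mathcal W$ in the inner product $\langle x,y\rangle_r=\sum_ur_ux_uy_u$.

**Step 3: stability.** Let $w=w(\omega)$, $w'=w(\omega')$ and $d=w-w'$. Let $d^\tau$ be $d$ clipped coordinatewise to $[-\tau,\tau]$. The array $w-d^\tau$ is the coordinatewise median of $w-\tau$, $w'$ and $w+\tau$, and it lies between $w$ and $w'$. So it belongs to $\mathcal W$, and so does $w'+d^\tau$.

The projection inequalities give $\langle z-w,d^\tau\rangle_r\ge0\ge\langle z'-w',d^\tau\rangle_r$. Hence $\langle d,d^\tau\rangle_r\le\tau\|z-z'\|$. Dividing by $\tau$ and letting $\tau\to0$,
$$\|w-w'\|\le\|z-z'\|\le3W(\omega,\omega').$$
The last inequality holds directly for point masses, and in general by coupling.

**Step 4: shape of the optimum.** Suppose $w_u>0$. Scaling down all the gates at or below $u$ is feasible, so
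$$0\le\sum_{v\succeq u}r_vw_v(z_v-w_v)\le r_uw_u(z_u-w_u+\lambda_u).$$
Here we used $w_v\le w_u$ and the fact that the cells of each level have total mass one. Thus
$$w_u>0\ \Longrightarrow\ \omega([u])>t_u-\lambda_u>1/2. \tag{12}$$
The positive gates therefore lie on one branch. Extend it to an infinite branch $\sigma$, write $w_k$ for the gate at level $k$ on it, and put $w_0=1$.

Say that $w$ *drops* at $k$ if $w_k<\min(w_{k-1},\lambda_k)$. Raising that gate alone is then feasible, so its cell has mass less than $t_k+\lambda_k$. Deeper cells on the branch have no more mass. Combining (∗) with (12):

(∗∗) *After a drop, all later gates of the same tier are zero.*

**Step 5: $D$ coordinates suffice.** Define $E(w)\in[-1,1]^D$ by
$$E_i(w)=\sum_{k\text{ of tier }i}r_kw_k\quad(0\le i<m),\qquad E_m(w)=\sum_k\sigma_kr_kw_k.$$
On $\mathcal W_0=\{w(\omega)\}$ these are restrictions of linear maps, and $\|E(w)-E(w')\|_1\le2\|w-w'\|$. We claim that on $\mathcal W_0$,
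$$\|w-w'\|\le8\|E(w)-E(w')\|_1. \tag{13}$$

Let $d_k=w_k-w_k'$, with each array read along its own branch, and let $P=\sum_kr_k|d_k|$. Fix a tier $i$, and let $\kappa$ be its first level at which either array drops, with $\kappa=\infty$ if there is none. Name the arrays so that $w$ drops at $\kappa$ and, if both do, so that $d_\kappa\le0$. Then $d_k\le|d_{k-1}|$ at every level of the tier:

- Before $\kappa$, this holds because $x\mapsto\min(x,\lambda_k)$ is 1-Lipschitz.
- At $\kappa$, it holds for the same reason if only $w$ drops, and by the choice of names otherwise.
- After $\kappa$, (∗∗) gives $d_k=-w_k'\le0$.

Using $|d_k|=-d_k+2(d_k)_+$, we obtain
$$\sum_{k\text{ of tier }i}r_k|d_k|\le|E_i(w)-E_i(w')|+2\sum_{k\text{ of tier }i}r_k|d_{k-1}|.$$
Sum over the tiers and use $r_k\le r_{k-1}/160$. This gives $P\le2\sum_{i<m}|E_i(w)-E_i(w')|$.

If the branches agree, then $\|w-w'\|=P$. Otherwise let $l$ be their first difference, and let $w''$ carry the values $w_k$ on the branch of $w'$. The $w_k$ are nonincreasing, so
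$$\|w-w''\|\le3r_lw_l\le3|E_m(w)-E_m(w'')|.$$
Also $\|w''-w'\|=P$ and $|E_m(w'')-E_m(w')|\le P$. Therefore $\|w-w'\|\le4P+3|E_m(w)-E_m(w')|$, which proves (13).

**Step 6: the reward.** The set $\mathcal W_0$ is compact. For $a\in[-1,1]^D$, define
$$R(a,\theta)=\max_{w\in\mathcal W_0}\big[R_0(w,\theta)-8\|a-E(w)\|_1\big]-9\operatorname{dist}_1\big(a,E(\mathcal W_0)\big),$$
where $\operatorname{dist}_1$ is the $\ell^1$ distance. By (13), $R(E(w),\theta)=R_0(w,\theta)$ on $\mathcal W_0$. The first term is 8-Lipschitz in $\ell^1$, so any action outside $E(\mathcal W_0)$ is strictly worse, in every task, than a nearest point of that set.

Thus $\pi(\omega)=E(w(\omega))$ is the unique optimal action, and it is 6-Lipschitz. The reward is 3-Lipschitz in $\theta$ and $17\sqrt D$-Lipschitz in $a$. Hence we may take $K=102\sqrt D$.

**Step 7: regret.** For a point mass, termwise maximization gives $w_u=\lambda_u$ on the task's branch and $w_u=0$ elsewhere. If $\theta$ and $\theta'$ first differ at level $k$, then
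$$\mathrm{Reg}(\theta,\delta_{\theta'})=\sum_{j\ge k}r_j\lambda_j\ge\lambda_k|\theta-\theta'|/3.$$
Since $k\le\log_2(3/|\theta-\theta'|)$ and $\phi$ is decreasing, (i) follows.

For (ii), draw the signs uniformly and reveal the first $k-1$ of them, so that we may take $\epsilon_k=3r_k$. Undetermined cells have mass at most $1/2$, so the optimal action opens exactly the first $k-1$ gates on the true branch. The regret is
$$\sum_{j\ge k}r_j\lambda_j(1-t_j-\lambda_j/2)\ge r_k\lambda_k/5.$$
Hence $\rho_k/\epsilon_k\ge\lambda_k/15\ge\phi(k)/1200$.

For (iii), at time $k$ reveal the first $j-1$ signs, where $j$ is least with $3r_j\le2^{-k}$. For each $j\ge2$, the time $k=\lfloor\log_2(1/(3r_j))\rfloor$ has $\rho_k/\epsilon_k\ge\lambda_j/30$, and these times are distinct. We have $\log(1/r_j)\le C_Dj\log(2j)$. So for large $n$, at least $c_Dn/\log n$ of these times are at most $n$ and come from some $j\le n$. Each contributes at least $\phi(n)/2400$. □

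### A.6 Proof of Theorem 5.2

Besides the time step, the state holds $(z,a,z')\in[0,1]^3$, initially zero.

- At step 0, the reward is zero and the transition sets $z=\theta$.
- At step 1, the action $a$ earns $-(a-|\theta-z|)^2$. The transition stores $a$ and sets $z'=\theta$.
- At step 2, with $\varphi(x)=\min(|x-z|,a)$, the action $b$ earns
$$\frac{\frac12(\varphi(z')-\varphi(\theta))^2-(\min(b,a)-\varphi(\theta))^2}{a}-(b-a)_+ ,$$
where $0/0=0$.

The function $(u-v)^2/a$ has bounded partial derivatives on the cone $0\le u,v\le a$. So the HiP-MDP is Lipschitz.

In $M_\omega$, the unique optimal action at step 2 is $b=\langle\varphi,\omega\rangle$. The coordinate $z'$ is a fresh sample from $\omega$. Averaged over $z'$, both terms of the numerator then equal $\mathrm{Var}_\omega(\varphi)$, so the continuation value is zero for every $a$. The unique optimal action at step 1 is therefore $a=\int|x-z|\,\omega(dx)$.

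Both actions are Lipschitz in the state and the belief. With any constant action at step 0, they form a regular policy. By uniqueness, every exact planner takes the same two actions.

In the true task, $z=z'=\theta$ and the optimal return is zero. The transferred policy plays $a=W(\delta_\theta,\omega)$ and $b=\int\min(|x-\theta|,a)\,\omega(dx)$. Its regret is $\gamma a^2+\gamma^2b^2/a$.

For $|x-\theta|\le\epsilon$ and $a\le\epsilon$, we have $\min(|x-\theta|,a)\ge a|x-\theta|/\epsilon$. Hence $b\ge a^2/\epsilon$, and the regret is at least $\gamma^2a^3/\epsilon^2$. For a point estimate, take $\epsilon=a$. For the uniform belief on an interval of length $\epsilon$ containing $\theta$, we have $a\ge\epsilon/4$. □
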